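# Decision-making with peak-end memory: A saddle-point formula for wrong choices and the optimal level of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** People tend to remember an experience by its peak and its end. We consider an agent who repeatedly picks one of two options by a logit rule, applied to a weighted average of the largest and the latest utility received from each. Such models have been studied by simulation and by replacing the peak with its typical value. We analyse the model without this approximation. For arbitrary distributions of positive utilities, any noise, any positive weight on the peak and a geometrically distributed horizon, one explicit saddle-point formula gives the expected number of wrong choices up to absolute constant factors. The same method yields necessary and sufficient conditions for trapping and for finitely many wrong choices on average. Whenever the latter is possible, the optimal noise stays away from zero and infinity as the horizon grows. A robust optimum is therefore not special to exponential utilities, as had been conjectured. For bounded, Gaussian, stretched-exponential and power-law utilities, under explicit conditions that the better option dominates, we find how the optimal noise drifts and the exponent of the optimal cost. For bounded utilities, the end term enters this exponent as the worst possible outcome.

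## 1. Introduction

When people look back on an experience, they give little weight to its length and much weight to its most intense and its final moments. This is the peak-end rule of Kahneman and co-workers [1, 2]. If such memories guide later decisions, one lucky outcome can tie a person to an inferior option. We would like to know how much this costs, and how far noise in the decision can repair it.

Harris [3] formulated the problem as a random walk with extreme-value memory, and Mitsokapas and Harris [4] extended it to options with different utility distributions. Both papers analyse a "simplified model", in which the peak after $n$ trials is replaced by the characteristic largest value. This is a generalized Pólya urn. For such urns there are rigorous results on trapping [5], on the number of losing choices [6, 7] and on random feedback that is independent from step to step [8]. They do not cover the "real model", whose peaks are random and strongly correlated in time.

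Three questions were left open. The first concerns the optimal noise. For exponential utilities, [4] placed it near the trapping threshold of the worse option. From simulations of the simplified model, it also conjectured that only exponential utilities have an optimum that does not move with the horizon. The second concerns the end term, which both papers expected merely to rescale the noise. The third, raised in [3], is the critical behaviour at the trapping transition.

Here we address all three questions for the real model. The main result, Theorem 1, determines the expected number of wrong choices over a geometric horizon up to absolute constants. It needs no regularity of the distributions and no large-time limit. Its consequences include the following.

- The simplified model predicts the trapping threshold correctly for every distribution. A finite expected number of wrong choices needs one further moment condition (Theorem 2).
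- A robust optimal noise exists whenever these conditions can be met, for example whenever an exponential tail strictly separates the two tails (Theorem 3).
- For regular families of lighter or heavier tails, the optimal noise and cost obey explicit scaling laws (Theorem 4). For bounded utilities the end term can reverse the agent's ranking of the options.
- If the better option has a continuous distribution, one series decides whether some rating scale makes the total cost finite (Theorem 5).

The proof starts from Rubin's continuous-time embedding [5] and the Poisson structure of records [9]. It then uses exponential tilting, as in Bahadur and Ranga Rao [10]; see [11] for related bounds on sums of exponential variables. The new ingredient is a decomposition of the embedded times which makes the estimate uniform over all distributions.

Section 2 sets up the model and proves the main formula. Section 3 treats fixed noise, including exponential utilities and the critical behaviour for identical options. Section 4 optimizes the expected returns, and Section 5 discusses what remains open. Two technical lemmas are proved in the Appendix.

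## 2. Model set-up and saddle-point formula

### 2.1. A random walker with peak-end memory

At each step the agent moves right ($+$) or left ($-$) and receives an independent utility $U^\pm$. The distributions $F^\pm$ are arbitrary distributions on $(0,\infty)$. Let $\hat U^\pm$ be the largest and $U_f^\pm$ the latest utility received in each direction, both zero until that direction has been tried. The next step has probabilities

$$P^\pm\propto\exp\big[(\omega\hat U^\pm+(1-\omega)U_f^\pm)/T\big],\tag{1}$$

where $T>0$ is the noise and $\omega\in(0,1]$. The real model of [4] is $\omega=1$, and the peak-end model of [3] is $\omega=1/2$.

We call right steps wrong, and write $N_t=N_t(T)$ for their expected number among the first $t$ steps. If the mean utilities are finite and $m^->m^+$, the average return per step is $m^--(m^--m^+)N_t/t$. Maximizing returns then means minimizing $N_t$. None of our theorems needs an assumption on the means.

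Let $\tau$ be an independent geometric horizon on $\{1,2,\dots\}$ with mean $t>1$. The expected number of wrong choices up to step $\tau$ is the discounted cost

$$R_t=\sum_{n\ge1}(1-1/t)^{n-1}\Pr(\text{step }n\text{ is right})=t\Pr(\text{step }\tau\text{ is right}).$$

For integers $t\ge3$,

$$\tfrac13R_{t/\ln t}\le N_t\le eR_t.\tag{2}$$

The upper bound follows from $(1-1/t)^{t-1}\ge1/e$. The lower bound follows from $R_{t'}\le N_t+t'e^{-t/t'}$ and $N_t\ge1/2$.

We describe each distribution by its characteristic largest value after $e^x$ trials,

$$u(x)=\inf\{v\ge0:\Pr(U>v)\le e^{-x}\},\qquad x\ge0.$$

Here and below we drop $\pm$ from formulas that hold for either direction. The number $\ell=u(0+)$ is the lower end of the support. The symbols $E,E',E_i$ denote independent unit exponentials, and $u(E)$ has distribution $F$.

### 2.2. Connection to record processes

Put $L=\ln t$. For $0\le y\le x<L$ define

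$$\phi(x)=\ln\frac{t-1}{te^{-x}-1},\qquad b(x,y)=\exp\Big[-\frac{\omega u(\phi(x))+(1-\omega)u(\phi(y))}{T}\Big].$$

We have $\phi(x)\ge x$, and $\phi(x)\le x+\ln2$ for $x\le L-\ln2$. The function $b$ is positive and non-increasing in each argument, with $b(0,0)=1$. For $z<1$ let

$$g(x,z)=e^x\Big[b(x,x)+\int_0^x\frac{b(x,y)-b(x,x)}{1-zb(x,y)}\,e^{-y}dy\Big].\tag{3}$$

We abbreviate

$$g(x)=g(x,0)=e^x\int_0^\infty b(x,\min(x,y))\,e^{-y}dy.\tag{4}$$

For pure peak memory, simply $g(x,z)=g(x)=e^{x-u(\phi(x))/T}$.

In general $g(0)=1$, the function $e^{-x}g(x)$ is non-increasing, and $g(x,z)$ is non-decreasing in $z$. Since $b\le1$,

$$\frac{g(x)}{1+p}\le g(x,-p)\le g(x)\quad(p\ge0),\qquad g(x)\le g(x,p)\le\frac{g(x)}{1-p}\quad(0\le p<1).\tag{5}$$

Finally, set $M=\sup_{0\le x<L}g(x)\in[1,t]$ and

$$p_c=\sup\{p\in[0,1):pg(x,p)<1\text{ for all }x\in[0,L)\}.$$

By (5), $1/(1+M)\le p_c\le1/M$.

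**Lemma 1.** *We have $R_t=t\Pr(S^+<S^-)$, where $S^\pm$ are independent and*

$$\langle e^{zS}\rangle=\frac1{1-z}\exp\int_0^L\frac{zg(x,z)}{1-zg(x,z)}\,dx,\qquad z<p_c.\tag{6}$$

*Proof.* Give each direction an independent clock, and attach an independent unit exponential mark $\eta$ to each ring. A mark $\eta\ge L$ ends the experiment; this has probability $1/t$. Otherwise the ring yields the utility $u(\phi(\eta))$. This has distribution $F$, because $\phi(\eta)$ is a unit exponential given $\eta<L$.

Let a clock whose largest and latest marks are $(x,y)$ ring at rate $1/b(x,y)$, starting from $(0,0)$. The rings of the two clocks, read in order, then follow (1) up to a geometric horizon. If $S$ is the time of a clock's first terminal ring, step $\tau$ is right exactly when $S^+<S^-$.

The record marks of a clock form a unit-rate Poisson process. Given the records, the waiting times between them are independent. The first is a unit exponential. The waiting time $J_x$ after a record $x$ consists of one exponential holding time of mean $b(x,x)$, and one of mean $b(x,y)$ for each mark $y<x$ drawn before the next record. Put

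$$A(x,z)=1-\int_0^x\frac{e^{-y}\,dy}{1-zb(x,y)}.$$

For $z<1$ with $A(x,z)>0$, summing a geometric series gives

$$\chi_x(z):=\langle e^{zJ_x}\rangle=\frac{e^{-x}}{(1-zb(x,x))A(x,z)}=\frac1{1-zg(x,z)}.\tag{7}$$

The last step is the identity $e^x(1-zb(x,x))A(x,z)=1-zg(x,z)$, which holds for all $z<1$ by (3). Now $S=E+\sum_{x<L}J_x$, summed over records, so the exponential formula for Poisson processes gives (6). ∎

A rare long waiting time could in principle dominate $S$. The next lemma shows that the longest scale is always carried by a term which is present with certainty.

**Lemma 2.** *Let $G=1/p_c$. Then $S$ has the law of $GE+\sum_ic_iE_i$, where $(c_i)$ is an independent Poisson process of finite intensity on $(0,G]$.*

Variables of this form have densities that can be controlled uniformly.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $Y=aE-a'E'+\sum_ic_iE_i$, where $a,a'>0$ and $(c_i)$ is an independent Poisson process of finite intensity on $[-a',a]$. Let $m$ and $s$ be the mean and standard deviation of $Y$. Then, almost everywhere, its density is at most $\sqrt3/s$, and is at least $c_0/s$ on $[m-c_0s,m+c_0s]$.*

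Both lemmas are proved in the Appendix.

### 2.3. The expected number of wrong choices

For $0\le p<p_c^-$ define

$$\Psi(p)=-\ln(1-p^2)+\int_0^L\Big[\frac1{1+pg^+(x,-p)}+\frac{pg^-(x,p)}{1-pg^-(x,p)}\Big]dx.\tag{8}$$

**Theorem 1.** *Let $F^\pm$ be any distributions on $(0,\infty)$, and let $\omega\in(0,1]$, $T>0$ and $t>1$. Then $\Psi$ has a unique minimizer $p_*$. With $\mathcal F=\Psi(p_*)$ and $\sigma^2=p_*^2\Psi''(p_*)$,*

$$c_0^2\,\frac{e^{\mathcal F}}{1+\sigma}\le R_t\le3\,\frac{e^{\mathcal F}}{1+\sigma},\qquad\sigma\le\sqrt2\,(1+\mathcal F).\tag{9}$$

*Proof.* Put $D=S^--S^+$. By Lemma 1, $\Psi(p)=\ln(t\langle e^{pD}\rangle)$, which is strictly convex. By Lemma 2 it diverges as $p\uparrow p_c^-$. Hence $p_*$ exists and is unique.

Lemma 2 also shows that $D$ has the form required in Lemma 3. If $p_*=0$, then $\mathcal F=L$, $\sigma=0$ and $\langle D\rangle=\Psi'(0)\ge0$. Lemma 3 gives $\Pr(D>0)\ge c_0^2$, and (9) follows.

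Suppose $p_*>0$. Reweight the probability by $e^{p_*D}$, and write $\langle\cdot\rangle_*$ for the normalized average. The generating function shows that each signed coefficient $c$ becomes $c/(1-p_*c)$, and that the Poisson intensity is multiplied by $1/(1-p_*c)$. The map on coefficients is increasing, so $Y=p_*D$ still has the form in Lemma 3. Its mean is $p_*\Psi'(p_*)=0$ and its standard deviation is $\sigma$. Undoing the reweighting gives

$$R_t=e^{\mathcal F}\langle e^{-Y}\mathbf 1_{Y>0}\rangle_*.$$

By Lemma 3, the last factor is at most $\min(1,\sqrt3/\sigma)\le3/(1+\sigma)$. It is at least $(c_0/\sigma)(1-e^{-c_0\sigma})\ge c_0^2/(1+\sigma)$.

It remains to bound $\sigma$. After reweighting, $p_*S^+$ and $p_*S^-$ are independent and have equal means. Each has the form $aE+\sum c_iE_i$ with $0<c_i\le a$. If $\nu$ is its intensity, its variance $a^2+2\int c^2d\nu$ is at most its squared mean $(a+\int c\,d\nu)^2$. Differentiating (6), and using that $g^+(x,-p)$ is non-increasing in $p$, we find

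$$\langle p_*S^+\rangle_*\le\frac{p_*}{1+p_*}+\int_0^L\frac{p_*g^+(x,-p_*)}{(1+p_*g^+(x,-p_*))^2}\,dx\le1+\mathcal F.$$

Thus $\sigma^2\le2(1+\mathcal F)^2$. ∎

Since $0\le\mathcal F\le\Psi(0)=L$, Theorem 1 gives $\ln R_t=\mathcal F+O(\ln(2+L))$ with an absolute implied constant. We will often use the following consequence of (5), (8) and the bounds on $p_c$. For $0\le p\le1/(4M^-)$,

$$\int_0^L\frac{dx}{1+g^+(x)/M^-}\le\mathcal F\le1+\int_0^L\Big[\frac1{1+pg^+(x)/2}+2pg^-(x)\Big]dx.\tag{10}$$

## 3. Long-time behaviour

### 3.1. Trapping and finite cost

We say that the agent is trapped in a direction if all but finitely many steps go that way. Put $N_\infty=\lim_tN_t=\lim_tR_t$ and

$$I^\pm(T)=\sum_{n\ge1}e^{-\omega u^\pm(\ln n)/T}.$$

**Theorem 2.** *Fix $T>0$.*

*(a) Trapping in direction $\pm$ has positive probability if and only if $I^\pm(T)<\infty$. If either sum is finite, the agent is almost surely trapped in some direction.*

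*(b) $N_\infty(T)<\infty$ if and only if $I^-(T)<\infty$ and $\langle e^{\omega U^+/T}\rangle<\infty$.*

*Proof.* Put $\bar g(x)=e^{x-\omega u(x)/T}$ and $\zeta=\langle e^{-(1-\omega)U/T}\rangle>0$. Substituting $n=e^x$ shows that $\bar g$ is integrable exactly when $I<\infty$.

(a) Run the clocks without terminal marks, so that $L=\infty$ and $\phi(x)=x$. Let $S_\infty$ be the sum of all holding times of a clock. Then (6) holds for $S_\infty$ when $z\le0$, and $\langle S_\infty\rangle=1+\int g$. By (4), $\zeta\bar g\le g\le\bar g$. So $S_\infty$ is almost surely finite if $I<\infty$.

If $I=\infty$, then $\int\min(1,g)=\infty$. This is clear when $g$ is bounded. When it is unbounded, note that $g\ge1$ on $[x-\ln g(x),x]$ whenever $g(x)>1$. By (5) and (6), $\langle e^{-S_\infty}\rangle=0$, so $S_\infty=\infty$ almost surely.

Each $S_\infty$ contains an independent exponential summand. Hence it is unbounded, and finite ties have probability zero. The agent is trapped on the right exactly when $S^+_\infty<S^-_\infty$, and similarly on the left. This proves (a).

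(b) If $N_\infty<\infty$, the agent is trapped on the left, so $I^-<\infty$. Also, suppose the first step is right and has utility $U$. The odds of a right step then stay at least $e^{\omega U/T}$ until the first left step. Hence $N_\infty\ge\frac12\langle e^{\omega U^+/T}\rangle$.

Conversely, assume both conditions. The function $\bar g^-$ is integrable. It is also bounded, because $e^{-x}\bar g^-(x)$ is non-increasing and at most one. As $g^-\le\bar g^-$ for every $t$, we can use (10) with a fixed $p>0$, and the term containing $g^-$ is bounded in $t$. By (4),

$$g^+(x)\ge(1-1/t)\,\zeta^+e^{x-\omega u^+(\phi(x))/T},\qquad\text{so}\qquad\int_0^L\frac{dx}{g^+(x)}\le\frac{\langle e^{\omega U^+/T}\rangle}{\zeta^+}.$$

Therefore $\mathcal F$ and $R_t$ are bounded in $t$. ∎

For $\omega=1$, part (a) coincides with Rubin's criterion [5] for the simplified model. In both parts the end term only replaces $T$ by $T/\omega$, in line with the expectation in [3, 4].

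### 3.2. A landscape for the growth exponent

We now allow the noise $T_t\in(0,\infty)$ to depend on the horizon; it is still constant during each walk. Define

$$\tilde u(x)=\omega u(x)+(1-\omega)\ell,\qquad h^\pm(y)=\lim_{t\to\infty}\Big[y-\frac{\tilde u^\pm(yL)}{T_tL}\Big]\in[-\infty,y],\qquad0<y<1.\tag{11}$$

By Helly's selection theorem, every sequence of horizons has a subsequence along which these limits exist. We write $|\cdot|$ for Lebesgue measure on $(0,1)$.

**Proposition 1.** *Suppose the limits (11) exist almost everywhere along a sequence of horizons, and put $H=\max(0,\operatorname{ess\,sup}h^-)$. Along that sequence,*

$$|\{h^+<H\}|\le\liminf\frac{\ln N_t(T_t)}{\ln t}\le\limsup\frac{\ln N_t(T_t)}{\ln t}\le|\{h^+\le H\}|.$$

*Proof.* By (2) it suffices to prove the bounds for $L^{-1}\ln R_{t'}$, where $t'$ is $t$ or $t/\ln t$ and the noise is $T_t$. Let $\phi$, $g$ and $M$ refer to the horizon $t'$.

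Fix $\varepsilon>0$. For large $t$ we have $\phi(\varepsilon)\le2\varepsilon$. For $x\ge\varepsilon$, equation (4) then gives

$$x-\frac{\tilde u(\phi(x))+u(2\varepsilon)-\ell}{T_t}+\ln(1-e^{-\varepsilon})\le\ln g(x)\le x-\frac{\tilde u(x)}{T_t},$$

where the lower bound keeps only $y<\varepsilon$ in the integral.

We claim that $L^{-1}\ln g(yL)\to h(y)$ for almost every $y$. By passing to subsequences, we may assume that $T_tL$ either tends to zero or is bounded below. In the first case $h=-\infty$, and the upper bound suffices. In the second case, use $\phi(yL)\le yL+\ln2$ and let $\varepsilon\downarrow0$ after $t\to\infty$. This proves the claim at the continuity points of the monotone function $y-h(y)$.

It follows that $\liminf L^{-1}\ln M^-\ge H$. Moreover, $\ln g^-(x)\le\ln g^-(yL)+x-yL$ for $x\ge yL$. Apply this on a fine finite grid consisting of $y=0$ and convergence points with $h^-(y)\le H$. We obtain $L^{-1}\ln M^-\to H$.

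Now use (10) with $p=1/(4M^-L)$ and $x=yL$. The integrand on the left tends to one where $h^+<H$. On the right, the first integrand tends to zero where $h^+>H$, and the second has integral at most $1/2$. Dominated convergence and Theorem 1 finish the proof. ∎

One can picture $H$ as a level and $h^+$ as a landscape. The wrong option crosses ground above that level only through lucky records. The exponent is the total length of the ground below it.

### 3.3. Three noise regimes for exponential utilities

Take $\omega=1$ and exponential utilities with rates $\lambda^+>\lambda^-$, as in [4]. Put $\alpha=1/(\lambda T)$ and, when $\lambda T\ne1$, $k=1/(1-\lambda T)$. For $L=\infty$ we have $g(x)=e^{(1-\alpha)x}$. If $\lambda T<1$, then (6) becomes

$$\langle e^{-pS_\infty}\rangle=(1+p)^{-1-1/(\alpha-1)}=(1+p)^{-k},\tag{12}$$

so $S_\infty$ has the gamma distribution with shape $k$.

#### 3.3.1. Low noise

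For $T<1/\lambda^+$, equation (12) holds for both clocks. The ratio $S_\infty^+/(S_\infty^++S_\infty^-)$ therefore has a beta distribution, and

$$\Pr(\text{trapped in the wrong choice})=\frac{\Gamma(k^++k^-)}{\Gamma(k^+)\Gamma(k^-)}\int_0^{1/2}v^{k^+-1}(1-v)^{k^--1}dv.$$

At $T=1/\lambda^+$ this probability is zero, but the cost is still large:

$$N_t(1/\lambda^+)=t^{1/2+o(1)}.\tag{13}$$

Indeed, $g^+\le1$ and $M^-=1$, so (10) gives $\mathcal F\ge L/2$. Also $g^+(yL)\to1$ and $g^-(x)\le e^{-(\alpha^--1)x}$. Hence $\Psi(p)=L/(1+p)+o(L)$ for each fixed $p<1$. Letting $p\uparrow1$ and using (2) proves (13).

#### 3.3.2. Intermediate noise

For $1/\lambda^+<T<1/\lambda^-$, the total cost is

$$N_\infty(T)=k^-\,{}_2F_1(k^+,k^-+1;2;-1),\tag{14}$$

where the hypergeometric function is analytically continued if necessary.

To prove this, let $s_j$ be the time of the $j$th ring of the right clock run without terminal marks. Let $n(s)$ be the mean number of these rings by time $s$. Then

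$$t\langle e^{-pS^+}\rangle=\sum_{j\ge1}(1-1/t)^{j-1}\langle e^{-ps_j}\rangle.$$

Substitute $v=e^{-\phi(x)}$ in (6) and let $t\to\infty$. Dominated convergence applies because $\alpha^+<1$, and gives

$$\int_0^\infty e^{-ps}dn(s)=\frac1{1+p}\exp\int_0^1\frac{dv}{v+pv^{\alpha^+}}=\frac1p\Big(1+\frac1p\Big)^{-k^+}.$$

Inverting the transform yields $n(s)=se^{-s}{}_1F_1(2-k^+;2;s)$. We now average this positive series over the gamma law (12) of $S_\infty^-$:

$$N_\infty=\langle n(S_\infty^-)\rangle=k^-2^{-k^--1}{}_2F_1(2-k^+,k^-+1;2;1/2).$$

Pfaff's transformation turns this into (14).

For the parameters $(\lambda^+,\lambda^-)=(2,1)$ used in [4], equation (14) gives $N_\infty(3/4)=44$. At $T=1/2$, near which the optimum was located, the cost instead diverges as in (13).

#### 3.3.3. High noise

For $T\ge1/\lambda^-$ we have $h^\pm(y)=(1-\alpha^\pm)y$ and $H=1-\alpha^-$. Proposition 1 gives

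$$\lim_{t\to\infty}\frac{\ln N_t}{\ln t}=\frac{T-1/\lambda^-}{T-1/\lambda^+}.$$

This establishes, for the real model, the exponent derived heuristically in [4] for the simplified one.

### 3.4. Identical options

Let $F^+=F^-$ and $\omega=1$. Write $C_t$ for the mean product of the signs of steps $1$ and $\tau$.

Decompose $D=\Delta+Z$, where $\Delta$ is the difference of the two initial exponentials and $Z$ is independent and symmetric. The two signs are those of $\Delta$ and $D$. Hence

$$C_t=\Pr(|Z|<|\Delta|)=\langle e^{-|Z|}\rangle.$$

This is twice the value at zero of the continuous density of $D$. Since $D$ has mean zero and variance $2+4\int_0^Lg^2$, Lemma 3 shows that for every distribution

$$C_t\asymp\Big(1+\int_0^Lg(x)^2dx\Big)^{-1/2},$$

where $\asymp$ denotes equality up to absolute constant factors.

For exponential utilities, $C_t$ is therefore of order $t^{-(1-1/(\lambda T))}$ for fixed $\lambda T>1$, and of order $(\ln t)^{-1/2}$ at $\lambda T=1$. For $\lambda T<1$, apply the same argument to $S_\infty^\pm$ and use (12). The correlation between the first step and the final trap is

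$$\frac{\Gamma(k-\frac12)}{\sqrt\pi\,\Gamma(k)}\sim\sqrt{\frac{1-\lambda T}{\pi}}\qquad(\lambda T\uparrow1).$$

This gives the critical exponents of the correlation asked for in [3]. They agree with those found for symmetric Pólya urns by Mori and Hisakado [12], using scaling arguments and numerics.

## 4. Optimization of expected returns

We return to general $F^\pm$ and $\omega$. By dominated convergence, $N_t(T)$ is continuous in $T$. It tends to $t/2$ as $T\to\infty$. It also tends to $t/2$ as $T\to0$, since the first, fair choice is then repeated. We extend it continuously to $[0,\infty]$, and write $N_t^*$ for its minimum and $T_t^*$ for any minimizer.

### 4.1. Robust optimal noise

**Theorem 3.** *(a) The sequence $N_t^*$ is bounded if and only if some $T\in(0,\infty)$ satisfies the conditions of Theorem 2(b). In that case every limit point $T^*$ of $T_t^*$ lies in $(0,\infty)$, minimizes $N_\infty$, and satisfies $N_t(T^*)-N_t^*\to0$.*

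*Suppose further that the limits $\theta^\pm=\lim_{x\to\infty}u^\pm(x)/x\in[0,\infty]$ exist.*

*(b) If $\theta^+<\theta^-$, then $N_t^*$ is bounded and the limit points lie in $[\omega\theta^+,\omega\theta^-]$.*

*(c) If $\theta^+=\theta^-=\theta$, and $N_t^*\le t^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $t$, then $T_t^*\to\omega\theta$.*

*(d) If $\theta^+>\theta^-$, then $N_t^*=t^{1-o(1)}$.*

*Proof.* (a) The sequence $N_t^*$ is non-decreasing and at most $\inf N_\infty$. Let $T^*\in[0,\infty]$ be a limit point of $T_t^*$. For fixed $n$ and $t\ge n$ we have $N_n(T_t^*)\le N_t^*$. Continuity of $N_n$, followed by $n\to\infty$, gives

$$N_\infty(T^*)\le\lim_tN_t^*\le\inf N_\infty.$$

So equality holds throughout. Since $N_\infty(0)=N_\infty(\infty)=\infty$, part (a) follows from Theorem 2(b).

(b) Note that $\langle e^{\omega U^+/T}\rangle=\int_0^\infty e^{\omega u^+(x)/T-x}dx$. Both conditions of Theorem 2(b) hold for $\omega\theta^+<T<\omega\theta^-$, and one of them fails outside the closed interval.

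(c), (d) Let $\theta^+\ge\theta^-$. Take any noise sequence, and a subsequence along which $T_t\to T\in[0,\infty]$ and the limits (11) exist. If $T<\omega\theta^+$, then $h^+<0\le H$. If $T>\omega\theta^-$, then $H=1-\omega\theta^-/T>0$ and $h^+(y)\le Hy<H$. In both cases Proposition 1 gives $N_t=t^{1-o(1)}$. The only remaining possibility is $T=\omega\theta^+=\omega\theta^-$. ∎

Part (b) covers gamma distributions with different rates and arbitrary shapes, provided the left option has the smaller rate. It also covers a bounded right option competing with a power-law left option. In the real model, the existence of a robust optimum is thus not confined to exponential utilities.

For exponential utilities and $\omega=1$, Theorem 2(b) fails at both thresholds. The limit points therefore lie strictly between $1/\lambda^+$ and $1/\lambda^-$, and minimize (14). For rates $(2,1)$, numerical evaluation of (14) puts the minimum near $T=0.76$.

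### 4.2. Lighter and heavier tails

For the following families the optimum does move, and we can say how.

**Theorem 4.** *In (i) and (ii), assume that $\tilde u^-(yx)/\tilde u^-(x)\to y^\kappa$ for every $y>0$, and that $\tilde u^+(x)/\tilde u^-(x)\to r\in(0,1)$, as $x\to\infty$.*

*(i) If $0\le\kappa<1$, then*

$$T_t^*\sim\frac{\tilde u^-(\ln t)}{\ln t},\qquad N_t^*=t^{\,r^{1/(1-\kappa)}+o(1)}.$$

*(ii) If $\kappa>1$, let $v_1<1<v_2$ be the positive roots of $rv^\kappa-\kappa v+\kappa-1=0$. Then*

$$T_t^*\sim\kappa v_2^{1-\kappa}\,\frac{\tilde u^-(\ln t)}{\ln t},\qquad N_t^*=t^{\,v_1/v_2+o(1)}.$$

*If instead $1\le r<\infty$ in either case, then $N_t^*=t^{1-o(1)}$.*

*(iii) If $\ln\Pr(U^\pm>v)\sim-a^\pm\ln v$ with $a^+>a^->0$, then*

$$T_t^*=t^{1/a^++o(1)},\qquad N_t^*=t^{\,a^-/a^++o(1)}.$$

*Proof.* In each case we describe a noise sequence by a parameter, and pass to a subsequence along which it converges to some $\beta$, possibly infinite. The set $\{h^+=H\}$ will be null, so Proposition 1 gives the exponent $\gamma(\beta)=|\{h^+<H\}|$. It then suffices to show that $\gamma$ has a unique minimizer with the stated value.

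For (i) and (ii), let $\beta=\lim\tilde u^-(L)/(T_tL)$. If $\beta=\infty$, then $h^+=-\infty$ and $\gamma=1$. Otherwise

$$h^-(y)=y-\beta y^\kappa,\qquad h^+(y)=y-r\beta y^\kappa.$$

If $r\ge1$, then $h^+\le h^-\le H$, so $\gamma=1$. Assume from now on that $r<1$. Whenever $H=1-\beta$, the condition $h^+(y)<H$ reads

$$1-y>\beta(1-ry^\kappa).\tag{15}$$

The set of such $y$ shrinks as $\beta$ increases.

(i) Here $h^-$ is convex, so $H=\max(0,1-\beta)$. For $\beta\ge1$ we find $\gamma=\min(1,(r\beta)^{1/(1-\kappa)})$. For $\beta<1$, condition (15) holds for all $0<y\le r^{1/(1-\kappa)}$, and by continuity slightly beyond. The unique minimizer is therefore $\beta=1$.

(ii) For $\beta\ge1/\kappa$, the maximum of $h^-$ is at $y_0=(\kappa\beta)^{-1/(\kappa-1)}\le1$, and $H=y_0(1-1/\kappa)$. Then $h^+(y)\ge H$ exactly on $[y_0v_1,y_0v_2]$, so

$$\gamma=y_0v_1+\max(0,1-y_0v_2).$$

This has its unique minimum $v_1/v_2$ at $y_0=1/v_2$, that is, at $\beta=v_2^{\kappa-1}/\kappa$. For $\beta<1/\kappa$ we have $H=1-\beta$, and (15) gives $\gamma(\beta)\ge\gamma(1/\kappa)=v_1>v_1/v_2$.

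(iii) Here $\ln\tilde u^\pm(x)\sim x/a^\pm$. Let $\beta=\lim L^{-1}\ln T_t$. Then $h^\pm(y)=y$ for $y<a^\pm\beta$, and $h^\pm(y)=-\infty$ for $y>a^\pm\beta$. For $0<\beta\le1/a^-$ we obtain

$$\gamma=a^-\beta+\max(0,1-a^+\beta),$$

and otherwise $\gamma=1$. The unique minimizer is $\beta=1/a^+$. ∎

Gaussians truncated to $(0,\infty)$, with width parameters $\varsigma^+<\varsigma^-$, fall under (i) with $\kappa=1/2$:

$$T_t^*\sim\omega\varsigma^-\sqrt{2/\ln t},\qquad N_t^*=t^{(\varsigma^+/\varsigma^-)^2+o(1)}.$$

This confirms the logarithmic drift anticipated in [4]. The means do not appear. If $\varsigma^+\ge\varsigma^-$, no noise brings the exponent below one, however much better the left option is on average. Stretched-exponential tails with a common shape fall under (ii).

Bounded utilities have $\kappa=0$. If $u^\pm_{\max}$ are the upper ends of the supports, put

$$\mathcal H^\pm=\omega u_{\max}^\pm+(1-\omega)\ell^\pm.$$

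When $\mathcal H^+<\mathcal H^-$, we have $T_t^*\sim\mathcal H^-/\ln t$ and $N_t^*=t^{\mathcal H^+/\mathcal H^-+o(1)}$. Otherwise the exponent is one. The index $\mathcal H$ is Hurwicz's weighted average of the best and worst outcomes [13]. The end term acts as the worst outcome because an agent stays away from an option for a long time after a bad ending. This mechanism is known in other learning models as the hot stove effect [14].

For example, let $U^+$ be uniform on $(0,3)$ and $U^-$ uniform on $(3/2,5/2)$. Pure peak memory gives $N_t^*=t^{1-o(1)}$, whereas $\omega=1/2$ gives $N_t^*=t^{3/4+o(1)}$. No rescaling of the noise can account for this difference. More generally, for bounded symmetric utilities and $\omega=1/2$, the index $\mathcal H$ equals the mean, so the two distortions cancel in the ranking.

### 4.3. Choice of rating scale

Both [3] and [4] suggest influencing the agent through the scale on which utility is recorded. By a rating scale we mean a non-decreasing function $\rho:(0,\infty)\to(0,\infty]$ with $\rho(U^\pm)<\infty$ almost surely. The agent then remembers $\rho(U)$ in place of $U$.

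**Theorem 5.** *Fix $\omega$ and $T$, and suppose that $F^-$ is continuous. For $j\ge1$ let*

$$x_j=u^-(j),\qquad q_j=\frac{\Pr(U^+\ge x_j)}{\Pr(U^-\ge x_j)}.$$

*Some rating scale gives $N_\infty<\infty$ if and only if $\sum_j\sqrt{q_j}<\infty$.*

*Proof.* Put $w=e^{\omega\rho/T}$. Continuity gives $\Pr(U^-\ge x_j)=e^{-j}$. By Theorem 2(b) and monotonicity, $N_\infty<\infty$ is equivalent to

$$\sum_j\frac{e^j}{w(x_j)}<\infty\qquad\text{and}\qquad\langle w(U^+)\rangle<\infty.\tag{16}$$

Suppose $\sum\sqrt{q_j}<\infty$. Take $\xi_j=\min(e^j/\sqrt{q_j},e^{2j})$ and $w(v)=2+\sum_{j:x_j\le v}\xi_j$. Then $w(U^-)$ is almost surely finite. The first quantity in (16) is at most $\sum(\sqrt{q_j}+e^{-j})$, and the second is at most $2+\sum\sqrt{q_j}$.

Conversely, assume (16) and take $\xi_j=\inf_{i\ge j}w(x_i)e^{-(i-j)/2}$. Then

$$\frac{e^j}{\xi_j}\le\sum_{i\ge j}e^{-(i-j)/2}\frac{e^i}{w(x_i)},\qquad\sum_{j\le i}\xi_j\le3w(x_i).$$

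The first inequality gives $\sum e^j/\xi_j<\infty$. The second gives $\sum\xi_jq_je^{-j}\le3\langle w(U^+)\rangle<\infty$. The Cauchy–Schwarz inequality now yields $\sum\sqrt{q_j}<\infty$. ∎

Consider truncated Gaussians of equal width, where the left option has the larger location. Then $\ln q_j$ is of order $-\sqrt j$. A suitable scale makes the total cost finite, although tuning the noise alone leaves it at $t^{1-o(1)}$. For two Pareto distributions with the same index, $q_j$ is eventually a positive constant and no scale succeeds.

## 5. Discussion

We have reduced the discounted cost of peak-end memory, up to absolute constants, to minimizing the explicit convex function (8). The characteristic largest value gives the correct trapping threshold. The cost, however, also depends on rare lucky records of the worse option. For exponential utilities and pure peak memory, these records make the lower threshold a poor operating point, and the optimum lies strictly inside the intermediate regime. For bounded utilities, rare bad endings matter as well, and the end term changes the optimal exponent.

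Several questions remain. The constant-factor estimate is for a geometric horizon; for a fixed horizon we have (2) and the exponents that follow from it. We have not proved that $N_\infty$ has a unique minimizer, so Theorem 3(a) concerns limit points. When the optimal exponent is one, our results do not locate the peak in returns. This happens, for instance, for Pareto utilities with equal indices.

Finally, the two clocks are independent because the noise is constant and each memory changes only when its own option is chosen. Time-dependent noise, fading memories and interacting agents [15] break this property and will need further ideas.

## Appendix

**Proof of Lemma 2.** We first show that each $J_x$ is a mixture of exponentials. By (3) and (7),

$$\frac1{\chi_x(-p)}=1+pe^xb(x,x)+e^x\int_0^x\frac{p\,[b(x,y)-b(x,x)]}{1+pb(x,y)}\,e^{-y}dy.$$

This is a complete Bernstein function of $p>0$. The reciprocal of a non-zero complete Bernstein function is a Stieltjes function [16, Theorem 7.3]. That is, it has the form $c'/p+c''+\int_{(0,\infty)}(p+s)^{-1}\varrho(ds)$ with $c',c''\ge0$ and $\varrho$ a positive measure.

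Here $\chi_x(-p)$ tends to one as $p\to0$ and to zero as $p\to\infty$. Hence $c'=c''=0$ and $\varrho(ds)/s$ is a probability measure. So $J_x$ has the law of $\Theta_xE$ for an independent positive variable $\Theta_x$. Since $\chi_x(z)<\infty$ for $z<p_c$, we have $\Theta_x\le G$.

It follows that $S$ has the law of $E+\sum c_iE_i$, where $(c_i)$ is Poisson with the finite intensity

$$\mu(\cdot)=\int_0^L\Pr(\Theta_x\in\cdot)\,dx$$

on $(0,G]$. We will prove that

$$\mu(dc)\ge dc/c\qquad\text{on }(1,G).\tag{A.1}$$

This suffices, because the part $dc/c$ combines with the initial exponential to give $GE$:

$$\frac1{1-z}\exp\int_1^G\frac{zc}{1-zc}\,\frac{dc}c=\frac1{1-zG}.$$

To prove (A.1), fix $z_1\in(p_c,1)$. Set

$$x^*=\inf\{x:A(x,z_1)\le0\},\qquad B(y)=\frac{e^{-y}}{1-z_1b(y,y)}.$$

By the definition of $p_c$ and the identity after (7), $x^*<L$. Since $b$ is non-increasing in its first argument,

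$$A(x,z_1)\le A(x',z_1)+\int_x^{x'}B(y)\,dy\qquad(x\le x').$$

Hence $A(x,z_1)\le\int_x^{x^*}B$ for $x\le x^*$. Taking $x=0$ shows that $x^*>0$.

As $x\uparrow x^*$ and $z\to z_1$, dominated convergence gives

$$-\partial_zA(x,z)=\int_0^x\frac{b(x,y)e^{-y}}{(1-zb(x,y))^2}\,dy\longrightarrow K.$$

The limit $K$ is finite, and it is positive because $b(x,y)\ge b(x^*,x^*)>0$.

Fix $\varepsilon\in(0,1)$. For small $\delta>0$, put $z_2=z_1+\delta$ and define $x_\delta<x^*$ by

$$\int_{x_\delta}^{x^*}B=(1-\varepsilon)K\delta.$$

If $\delta$ is small enough, $-\partial_zA$ lies between $(1-\varepsilon)K$ and $(1+\varepsilon)K$ on $(x_\delta,x^*)\times[z_1,z_2]$. For each $x\in(x_\delta,x^*)$ we then have $A(x,z_1)>0>A(x,z_2)$. So $A(x,\cdot)$ has a simple zero $z_x\in(z_1,z_2)$.

For $z<z_x$ we have $\chi_x(z)=\langle(1-z\Theta_x)^{-1}\rangle<\infty$, so $\Theta_x\le1/z_x$. Dominated convergence and (7) give

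$$\Pr(\Theta_x=1/z_x)=\lim_{z\uparrow z_x}(1-z/z_x)\chi_x(z)=\frac{e^{-x}}{z_x(1-z_xb(x,x))\,|\partial_zA(x,z_x)|}\ge\frac{B(x)}{z_2(1+\varepsilon)K}.$$

Integrating over $(x_\delta,x^*)$ yields

$$\mu\big((1/z_2,1/z_1)\big)\ge\frac{(1-\varepsilon)\delta}{(1+\varepsilon)z_2}.$$

This interval has length $\delta/(z_1z_2)$. Letting $\delta\downarrow0$ and then $\varepsilon\downarrow0$, we see that the distribution function of $\mu$ has lower left derivative at least $1/c$ at $c=1/z_1$. This holds at every $c\in(1,G)$. By Lebesgue's differentiation theorem, the absolutely continuous part of $\mu$ satisfies (A.1), and hence so does $\mu$. ∎

**Proof of Lemma 3.** Scale so that $s=1$. Let $\nu$ be the intensity and $v=\int c^2d\nu$, so that $a^2+a'^2+2v=1$. Put $Q=\sum c_i^2$.

Given the Poisson points, $Y$ is a linear combination of independent exponentials. It is therefore log-concave, with mean $\mathcal M=a-a'+\sum c_i$ and variance $\Sigma=a^2+a'^2+Q$. We use the following bounds [17, Lemma 5.5 and Theorem 5.14]: a log-concave density on the line with variance one is everywhere at most $1$, and is at least $1/16$ within distance $1/9$ of its mean.

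For the upper bound, the Mecke formula for Poisson processes gives

$$1\ge\Big\langle\sum_i\frac{c_i^2}Q\Big\rangle=\int\Big\langle\frac{c^2}{Q+c^2}\Big\rangle\nu(dc)\ge v\langle\Sigma^{-1}\rangle.$$

Also $(a^2+a'^2)\langle\Sigma^{-1}\rangle\le1$. Adding this to twice the previous bound gives $\langle\Sigma^{-1}\rangle\le3$. The density is thus at most $\langle\Sigma^{-1/2}\rangle\le\sqrt3$.

For the lower bound, put $\epsilon=\max(a,a')\le1$. As $\epsilon\to0$, we have $v\to1/2$, $\langle\Sigma\rangle\to1/2$ and $\operatorname{Var}\Sigma\le\epsilon^2/2$. The logarithm of the characteristic function of $\mathcal M-m$ is $-v\xi^2/2+O(\epsilon|\xi|^3)$, with an absolute implied constant. So, along any sequence of such laws with $\epsilon\to0$, the pair $(\mathcal M-m,\Sigma)$ converges in law to $(\mathcal N,1/2)$, where $\mathcal N$ is centred Gaussian with variance $1/2$.

Consequently there is an absolute $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, the event

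$$\tfrac14\le\Sigma\le1,\qquad|\mathcal M-m|\le\tfrac1{36}$$

has probability at least $1/100$. On this event the conditional density is at least $1/16$ for $|y-m|\le1/36$. This proves the lower bound for $\epsilon\le\epsilon_0$.

For $\epsilon>\epsilon_0$, we may assume that $\epsilon=a$, replacing $Y$ by $-Y$ if necessary. Write $Y=\epsilon E+Z$, where $Z$ is independent of $E$, with mean $m-\epsilon$ and variance at most one. Cantelli's and Chebyshev's inequalities give

$$\Pr\big(m-\epsilon-4/\epsilon<Z<m-\epsilon/2\big)\ge\frac{\epsilon^2}5-\frac{\epsilon^2}{16}\ge\frac{\epsilon^2}8.$$

For $|y-m|\le\epsilon/2$, the density of $Y$ is therefore

$$\big\langle\epsilon^{-1}e^{-(y-Z)/\epsilon}\mathbf 1_{Z<y}\big\rangle\ge\frac\epsilon8\,e^{-3/2-4/\epsilon^2}.$$

This is bounded below by an absolute positive constant for $\epsilon_0<\epsilon\le1$. ∎

## References

[1] D. Kahneman, B. L. Fredrickson, C. A. Schreiber, D. A. Redelmeier, When more pain is preferred to less: Adding a better end, Psychol. Sci. 4 (1993) 401–405.

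[2] B. L. Fredrickson, D. Kahneman, Duration neglect in retrospective evaluations of affective episodes, J. Pers. Soc. Psychol. 65 (1993) 45–55.

[3] R. J. Harris, Random walkers with extreme value memory: modelling the peak-end rule, New J. Phys. 17 (2015) 053049.

[4] E. Mitsokapas, R. J. Harris, Decision-making with distorted memory: Escaping the trap of past experience, arXiv:2108.05918.

[5] B. Davis, Reinforced random walk, Probab. Theory Relat. Fields 84 (1990) 203–229.

[6] R. I. Oliveira, The onset of dominance in balls-in-bins processes with feedback, arXiv:math/0510415.

[7] T. Gottfried, S. Grosskinsky, Tails of explosive birth processes and applications to non-linear Pólya urns, arXiv:2406.15006.

[8] T. Iyer, Fixation of leadership in non-Markovian growth processes, arXiv:2408.11516.

[9] S. I. Resnick, Extreme Values, Regular Variation, and Point Processes, Springer, 1987.

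[10] R. R. Bahadur, R. Ranga Rao, On deviations of the sample mean, Ann. Math. Stat. 31 (1960) 1015–1027.

[11] S. Janson, Tail bounds for sums of geometric and exponential variables, arXiv:1709.08157.

[12] S. Mori, M. Hisakado, Correlation function for generalized Pólya urns: Finite-size scaling analysis, arXiv:1501.00764.

[13] L. Hurwicz, Optimality criteria for decision making under ignorance, Cowles Commission Discussion Paper, Statistics 370, 1951.

[14] J. Denrell, J. G. March, Adaptation as information restriction: The hot stove effect, Organ. Sci. 12 (2001) 523–538.

[15] A. Jędrzejewski, K. Sznajd-Weron, Impact of memory on opinion dynamics, Physica A 505 (2018) 306–315.

[16] R. L. Schilling, R. Song, Z. Vondraček, Bernstein Functions: Theory and Applications, 2nd ed., De Gruyter, 2012.

[17] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms 30 (2007) 307–358.
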